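# Provably Optimal Poisoning of Multi-party Learning via Transport Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-party learning protocols combine many rounds of messages from $n$ clients, some of which may be compromised during training. We determine, up to a constant factor, how many clients an adaptive attacker needs in the worst case to fix a Boolean property of the trained model. Our tools are two closed-form updates modeled on the Wasserstein policy update of Song et al. (2023).

For every protocol, with any number of rounds, $5\sqrt{n\ln(2/\delta)}$ adaptive corruptions force one of the two values of the property with probability $1-\delta$. The best previous attack loses logarithmic factors, and its error decays only as a power of $1/\log\log n$. Our bound answers a question of Haitner and Karidi-Heller (2020) and proves the conjecture of Ben-Or and Linial up to a constant factor. If the attacker may preview messages, $3\sqrt{n\ln(1/(\epsilon\delta))}$ corruptions force any chosen property of honest probability $\epsilon$. Both bounds are tight. Given a sampler for honest messages, the second attack has a polynomial-time version, and so does the first for every fixed $\delta$.

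## 1 Introduction

Multi-party learning, including federated learning (McMahan et al., 2017), trains one model from the messages of $n$ clients. Robust aggregation limits how far a minority of bad clients can move the model (Blanchard et al., 2017; Yin et al., 2018). A poisoning attacker often has a narrower goal, such as having one test point misclassified. This property may already hold in a small fraction $\epsilon$ of honest runs, and the attacker wants it to hold in nearly all of them.

Efficient attacks against arbitrary learners are known in two settings. When $k$ clients are corrupted in advance, Mahloujifar, Mahmoody and Mohammed (2019) raise $\epsilon$ to $\epsilon^{1-k/n}$. When each client sends a single message, which the attacker may preview, Etesami et al. (2020) reach probability $1-\delta$ with $O(\sqrt{n\ln(1/(\epsilon\delta))})$ corruptions.

In training, however, each client speaks many times. With adaptive corruption this is the model of collective coin flipping, where Ben-Or and Linial (1985) conjectured that no protocol withstands substantially more than $\sqrt n$ corruptions. Haitner and Karidi-Heller (2020) proved this up to logarithmic factors. Their attacker is computationally unbounded, and its error decays as a power of $1/\log\log n$. They asked whether the error can be reduced to $2^{-\mathrm{polylog}(n)}$.

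Efficiency without preview has been unclear even for one message per client. Mahloujifar and Mahmoody (2019) remark that the known attack for that case, due to Kalai et al. (2018), seems to require exponential time.

**Motivating Example:** Let each client send $r$ fair signs, such as stochastic gradient signs for a weight whose true gradient is zero. The property is that the total is positive.

- An attack that economizes on messages alters about $\sqrt{nr}$ of them, and may touch every client once $r\gg n$.
- One client sending only $+1$ is cheap, but the server can discard a client whose own sum is atypical.
- A successful attack corrupts about $\sqrt n$ clients and shifts each of their sums by about one standard deviation.

Two obstacles arise in a general protocol. It may silence clients it suspects, and a rare message may change the outcome before the attacker can react.

We address both with the idea behind Wasserstein policy optimization (Song et al., 2023): update a distribution by transporting its mass, and charge a price $\beta$ for each move. Either the priced moves are enough to force one outcome, or the resulting value function has no large downward jumps. In the second case a gentle reweighting forces the other outcome, and we realize it by transporting very little mass for each client. The contributions are:

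1. **Algorithms:** We give a *priced override* update and a *client-wise transport* update. The second produces a prescribed transcript law exactly and gives a closed form for the law of the corrupted set.
2. **Theory:** We obtain the optimal order of the corruption budget, in both $n$ and the error, with and without preview. The bounds do not depend on the number of rounds or the message length.
3. **Computation:** With sampling access, the attack with preview runs in polynomial time. Without preview, we obtain polynomial time and $O(\sqrt n)$ corruptions for every fixed error. To our knowledge, no such attack was known even for one arbitrary message per client.

*Related work:* Lichtenstein et al. (1989) treated one bit per client, and Kalai et al. (2018) treated one arbitrary message per client. Goldwasser et al. (2015) introduced the model with preview.

The closest work is Haitner and Karidi-Heller (2020). We follow them and Kalai et al. in separating large downward jumps from small ones. We also take from them the idea of corrupting at random and biasing so gently that the transcript says little about who is corrupted. Our additions are the priced recursion that performs the separation in one step, the exact transport, and its exponential tail bound.

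Thresholding a multiplicative gain appears in Etesami et al. (2020). With preview and one message per client, our transport reduces to the coupling of Marton (1986). Our potential is of the type introduced by Azéma and Yor (1979). The device of hiding a sample among fresh ones is used by Beigi et al. (2025).

## 2 Background and Notations

**Multi-party Learning:** A protocol has $n$ clients, $T$ rounds and a finite message set $\mathcal M$ with $|\mathcal M|\ge2$. Clients speak one at a time. After the public history $h$, client $j(h)$ broadcasts a message whose honest law is $\mu(\cdot|h)$.

We consider only histories and messages of positive honest probability. We write $\varnothing$ for the empty history and $hm$ for $h$ followed by $m$. The trained model is a function of the full transcript $z$, and $f(z)\in\{0,1\}$ is a property of that model. The server's coins are fixed in advance, or else the server counts as a client.

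Clients may hold independent private data. Then $\mu(\cdot|h)$ is the conditional law of the next message in an honest run. This remains the law for an uncorrupted client under attack, because the attacker's view depends on that client's data only through its public messages.

**Attackers:** An *adaptive* attacker may corrupt the speaker before its message is drawn. A *strongly adaptive* attacker first sees the honest draft, and may then corrupt the speaker and replace the draft. In both models the attacker chooses all later messages of a corrupted client.

Let $N$ be the number of corrupted clients. An attacker *forces $b$ with budget $k$ and error $\delta$* if
$$\Pr[f=b\text{ and }N\le k]\ge 1-\delta .$$
It can respect the budget on every run by giving up when the budget would be exceeded.

**Wasserstein Policy Update:** Song et al. (2023) dualize a Wasserstein trust region. Their update moves the mass of action $a$ to a maximizer of $A(s,a')-\beta d(a',a)$, where $A$ is the advantage function. For the 0–1 distance, each move gains at least $\beta$. Wherever no move is made, no alternative gains more than $\beta$. We use both facts, and prove the versions we need.

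## 3 Priced Override

An *override rule* $\sigma$ is a partial map from histories to messages. Let $\mu_\sigma$ be the process that sends $\sigma(h)$ where it is defined and draws from $\mu(\cdot|h)$ elsewhere. Let $C$ count the overrides in a run. An adaptive attacker can produce $\mu_\sigma$ with $N\le C$, by playing its corrupted clients honestly between overrides.

Fix $\beta>0$ and $\gamma\in(0,1)$. Put $g(z)=1$ if $f(z)=1$, and $g(z)=\gamma$ otherwise. An attacker that wants $f=0$ and pays a price for each override solves
$$\min_\sigma\ \mathbb E_{\mu_\sigma}\big[g\,e^{\beta C}\big].\tag{1}$$
For a transcript law $\nu\ll\mu$, write $\rho(m|h)=\nu(m|h)/\mu(m|h)$.

**Theorem 1 (Closed-form override).** *Set $\Phi=g$ on full transcripts and*
$$\Phi(h)=\min\Big\{\mathbb E_{m\sim\mu(\cdot|h)}\Phi(hm),\ e^\beta\min_m\Phi(hm)\Big\}.\tag{2}$$

1. *The value of (1) is $\Phi(\varnothing)$. It is attained by the rule $\sigma^*$ that sends a minimizer of $\Phi(hm)$ whenever the second term in (2) is strictly smaller.*
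2. *There is a law $\nu$ with $\rho\ge e^{-\beta}$ everywhere and $\nu(z)/\mu(z)\le g(z)/\Phi(\varnothing)$ for all $z$.*

The proof is in Appendix A.

**Remark 1.** Give the action "wait" the value $-\ln\mathbb E_m\Phi(hm)$, and give the action "send $m$" the value $-\ln\Phi(hm)$. Then (2) is the Wasserstein update of "wait" under the 0–1 distance. Part 2 says that if this update fails to make $\Phi(\varnothing)$ small, there is a reweighting toward $f=1$ that lowers no message probability by more than a factor $e^\beta$.

## 4 Client-wise Transport

We next realize a target law $\nu\ll\mu$ while corrupting few clients. The attacker maintains numbers $q_j$, initially $1$. We will show that $q_j$ is the probability that client $j$ is uncorrupted, given the public history.

**Transport Update:** At history $h$, let $j=j(h)$ and $q=q_j$. Define $w$ by one of two rules:
$$w(m)=\min\{q,\rho(m|h)\},\tag{S}$$
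$$w(m)=\min\{q,e^{-\beta}\},\quad\text{allowed if }\rho\ge e^{-\beta}\text{ everywhere}.\tag{A}$$

1. If $j$ is uncorrupted and its draft is $x$, let it send $x$ with probability $w(x)/q$. Otherwise corrupt it.
2. If $j$ is corrupted, now or earlier, send $m$ with probability proportional to $\mu(m|h)\big(\rho(m|h)-w(m)\big)$.
3. For the message $m$ actually sent, set $q_j\leftarrow w(m)/\rho(m|h)$.

Rule (S) defines a strongly adaptive attacker. Under rule (A) the decision in step 1 does not depend on the draft, so the attacker is adaptive. Under either rule, $q_j$ is a function of the history.

**Theorem 2 (Exact transport).** *Under either rule the transcript has law $\nu$. Given the history $h$, the clients are corrupted independently, client $j$ with probability $1-q_j(h)$.*

The proof is in Appendix B.

**Remark 2.** The mass $1-q_j$ is already under the attacker's control and can be moved again at no cost. Reusing it is what removes the dependence on $T$.

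## 5 Theoretical Analysis

We first bound the cost of the transport by the density of its target.

**Theorem 3 (Corruption bound).** *Suppose $\nu(z)\le e^L\mu(z)$ for all $z$, and put $\beta=0$ under rule (S). For every $u\in(0,1)$,*
$$\Pr\Big[N>\beta n+3\sqrt{n\big(L/2+\ln(1/u)\big)}\Big]\le u .$$

The proof is in Appendix C. The two main results follow, with proofs in Appendix D.

**Theorem 4 (Strongly adaptive poisoning).** *For every protocol with $\mu(f=1)\ge\epsilon>0$ and every $\delta\in(0,1)$, a strongly adaptive attacker forces $1$ with budget $3\sqrt{n\ln(1/(\epsilon\delta))}$ and error $\delta$. If the attacker never gives up, its transcript has law exactly $\mu(\cdot\mid f=1)$.*

**Theorem 5 (Adaptive poisoning).** *For every protocol and every $\delta\in(0,1)$, there is $b\in\{0,1\}$ such that an adaptive attacker forces $b$ with budget $5\sqrt{n\ln(2/\delta)}$ and error $\delta$.*

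Taking $\delta=2^{-\mathrm{polylog}(n)}$ in Theorem 5 answers the question of Haitner and Karidi-Heller. Taking $\delta$ constant gives the bound conjectured by Ben-Or and Linial with no logarithmic factor.

**Remark 3.** Let $f=1$ mean that a given test point is misclassified, or that the risk exceeds a threshold. Theorem 4 applies to every aggregation rule. It also limits detection: a test on transcripts with honest false-alarm probability $\alpha$ flags the attack with probability at most $\alpha/\epsilon+\delta$. This is consistent with guarantees for robust aggregation, since the attack only amplifies behavior that honest runs already exhibit.

## 6 A Practical Algorithm

Recursion (2) ranges over all histories. We now assume only that the attacker can evaluate $j$ and $f$ and sample from $\mu(\cdot|h)$. This holds, for example, when clients compute each update from fresh data whose distribution the attacker can sample. With persistent private data it is an assumption about posterior sampling. Time counts these calls and arithmetic operations. Let $B=T\lceil\log_2|\mathcal M|\rceil$.

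Algorithm 1 replaces (2) by a bounded number of improvement steps with estimated values. All tables are computed on demand and stored. The sample sizes $K,K_1,K_2$ and the tolerance $\tau$ are set in Appendix E.

**Algorithm 1: Adaptive poisoning from rollouts**

Set $a=\delta/8$, $\gamma=a^2/8$, $I=\lceil(5/a)\ln(1/a)\rceil$ and $\beta=\sqrt{I/n}$. Let $\sigma_0$ be the empty rule. For $i=0,\dots,I-1$:

1. **Estimate values.** Let $\Psi(h)$ be the mean of $g$ over $K_1$ rollouts of $\mu_{\sigma_i}$ from $h$. Call $m$ *low* at $h$ if $\Psi(hm)<e^{-\beta}\Psi(h)$.
2. **Update overrides.** Define an extension $\sigma_{i+1}$ of $\sigma_i$, and a counter $D$ with $D(\varnothing)=0$, recursively. If $\sigma_i(h)$ is undefined and $D(h)<1$, draw $K_2$ pilot messages from $\mu(\cdot|h)$. If one is low, set $\sigma_{i+1}(h)$ to the pilot message $m^*$ minimizing $\Psi(hm)$, and give every child of $h$ the counter $D(h)+\ln(\Psi(h)/\Psi(hm^*))$. In all other cases, children inherit $D(h)$.
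3. **Form a list protocol.** Start from $\mu_{\sigma_{i+1}}$ and split each round without an override in two. The speaker first announces $K$ independent honest messages $m_1,\dots,m_K$, then a uniform index selecting one. Call the list *regular* if it has no low message and the mean $\bar\Psi$ of the values $\Psi(hm_l)$ is within a factor $e^{3\tau}$ of $\Psi(h)$.
4. **Define a target $\nu_i$.** While $D<1$ and all lists so far are regular, give index $l$ the ratio $\rho=\Psi(hm_l)/\bar\Psi$. In all other rounds set $\rho=1$.

The candidates are the rules $\sigma_0,\dots,\sigma_I$, aiming at $0$, and the rule-(A) transports to $\nu_0,\dots,\nu_{I-1}$ with parameter $2\beta$, aiming at $1$. Estimate by simulation each candidate's success probability with budget $7\sqrt{In}$, and run the best.

**Theorem 6 (Efficient attacks).** *For every protocol and every $\delta\in(0,1)$:*

1. *Algorithm 1 announces a value $b$ and adaptively forces it with error $\delta$ and budget $7\sqrt{In}=O\big(\sqrt{n\delta^{-1}\ln(8/\delta)}\big)$. Its running time is $(2nB/\delta)^{O(I)}$.*
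2. *Given $0<\epsilon\le\mu(f=1)$, a strongly adaptive attacker forces $1$ with error $\delta$ and budget $3\sqrt{n\ln(9/(\epsilon\delta))}$, in time $\mathrm{poly}(n,B,1/\epsilon,1/\delta)$.*

The proof is in Appendix E.

## 7 Hard Instances

Two standard protocols show that Theorems 4 and 5 are best possible up to constants.

**Proposition 1 (Tightness).**

1. *Let $n$ be even, and let $s,k\ge0$ be integers with $s\le n/8$ and $k+1\le n/8$. Each client sends a fair bit, and $f=1$ if the sum is at least $n/2+s$. Then $\mu(f=1)\ge\frac1{15}e^{-16s^2/n}$. Even with preview, forcing $1$ with budget $s+k$ has error at least $\frac1{15}e^{-16(k+1)^2/n}$. For $s=0$, the same error bound holds for forcing $0$.*
2. *Let each client veto with probability $1/n$, and let $f=1$ if nobody vetoes. An adaptive attacker with integer budget $k\le n$ obtains $f=1$ with probability at most $(1-1/n)^{n-k}$.*

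The proof is in Appendix F. By part 1, the budgets in Theorems 4 and 5 have optimal order whenever $e^{-cn}\le\epsilon,\delta\le c$, for a small absolute constant $c>0$. By part 2, the attacker in Theorem 5 cannot in general choose $b$.

## 8 Conclusion

Pricing each override and transporting mass client by client gives the optimal order of adaptive poisoning in multi-party learning. Up to constants, no amount of interaction protects a Boolean property better than a single majority vote.

Two questions remain. Our constants are not claimed to be sharp. Also, without preview, our efficient attack is polynomial and budget-optimal only for fixed $\delta$. We do not know whether the budget of Theorem 5 can be reached in time polynomial in $1/\delta$.

## A Proof of Theorem 1

Let $\Phi_\sigma(h)$ be the objective (1) for play starting at $h$, counting only overrides from $h$ onward. It equals $e^\beta\Phi_\sigma(h\sigma(h))$ where $\sigma$ is defined, and $\mathbb E_m\Phi_\sigma(hm)$ elsewhere. Backward induction gives $\Phi_\sigma\ge\Phi\ge\gamma$ and $\Phi_{\sigma^*}=\Phi$. This proves part 1.

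For part 2, put $r(m|h)=\Phi(hm)/\Phi(h)$. The two terms of (2) give, respectively,
$$\mathbb E_{m\sim\mu(\cdot|h)}\,r(m|h)\ge1,\qquad r(m|h)\ge e^{-\beta}.$$
The map $c\mapsto\mathbb E_m\min\{r(m|h),c\}$ is continuous. It is at most $1$ at $c=1$ and at least $1$ for large $c$. Choose $c_h\ge1$ where it equals $1$, and set $\rho(m|h)=\min\{r(m|h),c_h\}$.

Then $\nu(m|h)=\mu(m|h)\rho(m|h)$ defines a law with $e^{-\beta}\le\rho\le r$. Along a transcript $z$, the product of the ratios $r$ telescopes to $g(z)/\Phi(\varnothing)$. ∎

## B Proof of Theorem 2

Both rules have $w\le\min\{q,\rho\}$. Every message that can be sent has $\rho>0$ and hence $w>0$. So $q_j$ stays in $(0,1]$.

We show by induction on the length of $h$ that, for every $S\subseteq[n]$,
$$\Pr[\text{history }h,\ \text{corrupted set }S]=\nu(h)\prod_{j\in S}(1-q_j(h))\prod_{j\notin S}q_j(h).\tag{3}$$
This holds at $\varnothing$. Suppose it holds at $h$, and let $j=j(h)$. Condition on $h$ and on the status of all other clients. By (3), client $j$ is uncorrupted with probability $q$.

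The probability that $j$ stays uncorrupted and sends $m$ is
$$q\,\mu(m|h)\,\frac{w(m)}q=\nu(m|h)\,q_j(hm).$$
Therefore $j$ is corrupted after step 1 with probability
$$1-\sum_m\mu(m|h)w(m)=\sum_m\mu(m|h)\big(\rho(m|h)-w(m)\big).$$
This is the normalizing constant of step 2. If it is zero, step 2 is never reached. Hence $j$ is corrupted and sends $m$ with probability
$$\mu(m|h)\big(\rho(m|h)-w(m)\big)=\nu(m|h)\big(1-q_j(hm)\big).$$
The other clients are unaffected, so (3) holds at $hm$. ∎

## C Proof of Theorem 3

For a history with $\nu(h)>0$, let $R_j(h)$ be the product of the ratios $\rho$ over the messages of client $j$. Then $\prod_jR_j(h)=\nu(h)/\mu(h)$. Let $\underline R_j(h)$ be the minimum of $R_j$ over all prefixes of $h$, including $\varnothing$ and $h$. Put $s_j=\underline R_j/R_j\in(0,1]$.

**Step 1: corruption probabilities.** When $j$ sends a message with ratio $\rho$, the value $s_j$ becomes $s_j'=\min\{s_j/\rho,1\}$. Under (S), $q_j$ follows the same recursion, so $q_j=s_j$. Under (A), the inequality $q_j\ge e^{-\beta}s_j$ is preserved, because
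$$q_j'=\frac{\min\{q_j,e^{-\beta}\}}\rho\ge\frac{e^{-\beta}s_j}\rho\ge e^{-\beta}s_j'.$$
In both cases,
$$1-q_j\le\beta+(1-s_j).\tag{4}$$

**Step 2: a supermartingale.** Let $G(r,c)=(r+c)/(2\sqrt c)$. Put $Z(h)=\prod_jG(R_j(h),\underline R_j(h))$ if $\nu(h)>0$, and $Z(h)=0$ otherwise. Then $Z(\varnothing)=1$.

Suppose the speaker's pair is $(r,c)$ and it sends a message with ratio $\rho$. If $r\rho\ge c$, its factor becomes $G(r\rho,c)$. Otherwise it becomes $\sqrt{r\rho}$, which is at most $G(r\rho,c)$ by the AM–GM inequality. This includes the case $\rho=0$.

Now $G$ is affine in its first argument and $\mathbb E_\mu\rho=1$. So $Z$ is a supermartingale under $\mu$, and $\mathbb E_\mu Z(z)\le1$.

Write $\psi(s)=(1+s)/(2\sqrt s)$. Then $G(r,c)=\sqrt r\,\psi(c/r)$, so $Z=\sqrt{\nu/\mu}\,\prod_j\psi(s_j)$. Also
$$\psi(s)^{-2}=1-\Big(\frac{1-s}{1+s}\Big)^2\le e^{-(1-s)^2/4}.$$
It follows that
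$$\mathbb E_\nu\exp\Big(\frac18\sum_j(1-s_j)^2\Big)\le\mathbb E_\nu\prod_j\psi(s_j)=\mathbb E_\mu\Big[\sqrt{\nu/\mu}\;Z\Big]\le e^{L/2}.\tag{5}$$

**Step 3: the tail.** By Theorem 2, given the transcript, $N$ is a sum of independent Bernoulli variables. Hoeffding's lemma and (4) give, for $\theta>0$,
$$\mathbb E\big[e^{\theta(N-\beta n)}\mid z\big]\le\exp\Big(\frac{n\theta^2}8+\theta\sum_j(1-s_j)\Big).$$
Use $\theta(1-s_j)\le2\theta^2+(1-s_j)^2/8$ and then (5) to obtain
$$\mathbb E\,e^{\theta(N-\beta n)}\le\exp\big(17n\theta^2/8+L/2\big).$$
Markov's inequality with $\theta=4t/(17n)$ yields
$$\Pr[N>\beta n+t]\le\exp\big(L/2-2t^2/(17n)\big).$$
For $t^2=9n(L/2+\ln(1/u))$, this is at most $u$. ∎

## D Proofs of Theorems 4 and 5

**Theorem 4.** Apply rule (S) to $\nu=\mu(\cdot\mid f=1)$. By Theorem 2 the transcript has law $\nu$, so $f=1$ always. Theorem 3 with $L=\ln(1/\epsilon)$ and $u=\delta$ gives the budget. ∎

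**Theorem 5.** Put $\ell=\ln(2/\delta)$. Apply Theorem 1 with $\gamma=\delta^2/2$ and $\beta=\frac12\sqrt{\ell/n}$.

*Case $\Phi(\varnothing)\le\delta$.* Run $\sigma^*$. If $f=1$ or $C\ge\ln(1/\gamma)/\beta$, then $g\,e^{\beta C}\ge1$. By Markov's inequality this has probability at most $\delta$. Since $\ln(1/\gamma)\le2\ell$, the attacker forces $0$ with budget $4\sqrt{n\ell}$.

*Case $\Phi(\varnothing)>\delta$.* Apply rule (A) to the law $\nu$ from Theorem 1. It satisfies $\nu/\mu\le g/\delta$. Hence $\nu(f=0)\le\gamma/\delta=\delta/2$, and we may take $L=\ell$. By Theorem 3 with $u=\delta/2$, except with probability $\delta/2$,
$$N\le\tfrac12\sqrt{n\ell}+3\sqrt{3n\ell/2}<5\sqrt{n\ell}.$$
So the attacker forces $1$ with error $\delta$. ∎

## E Proof of Theorem 6

We write $x=e^{\pm t}y$ for $e^{-t}y\le x\le e^ty$. Let $V_i(h)\in[\gamma,1]$ be the expectation of $g$ when play continues from $h$ under $\mu_{\sigma_i}$. Put $v_i=V_i(\varnothing)$.

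### E.1 Sample sizes

Set $\tau=\min\{a/(40T),\beta/3\}$, $\eta=a/8$ and $\zeta=a^2/8$. Then $(3T+2)\tau\le\eta$.

By Hoeffding's inequality, the mean of $K$ independent copies of a variable in $[\gamma,1]$ is within a factor $e^\tau$ of its expectation, except with probability $2e^{-K\gamma^2\tau^2/2}$. Choose $K$ to make this at most $\zeta/(2T)$. Put $\xi=\zeta/(2TK)$.

There are at most $2^{B+1}$ histories. Choose $K_1$ and $K_2$ so that
$$2^{B+1}I\big(2e^{-K_1\gamma^2\tau^2/2}+e^{-\xi K_2}\big)\le a.$$
All three sizes are polynomial in $n$, $B$ and $1/\delta$.

Computing tables on demand is equivalent to drawing them in advance, iteration by iteration. By a union bound, except with probability $a$, the following hold in every iteration and at every history:

- **(E1)** $\Psi(h)=e^{\pm\tau}V_i(h)$.
- **(E2)** If the pilot at $h$ has no low message, then low messages have honest probability at most $\xi$.

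Fix such tables.

### E.2 Running the candidates

Each new override raises $D$ by more than $\beta$ and requires $D<1$. So each iteration adds at most $1+1/\beta$ overrides to any run.

On a regular list, $\rho\ge e^{-\beta-3\tau}\ge e^{-2\beta}$. Thus rule (A) with parameter $2\beta$ applies to $\nu_i$, with the list protocol as the honest protocol. A list round has $\rho=1$ and leaves $q\le e^{-2\beta}$. The following index round therefore has $w=q$ and corrupts nobody. The only corruption decision for the pair of rounds precedes both.

The real attacker simulates this as follows.

- If the speaker stays uncorrupted, the attacker observes its message and inserts it at a uniform position among $K-1$ fresh samples. The resulting list and index have the honest law.
- If the speaker is corrupted in the simulation, the attacker draws the list and the index by the transport update and sends the selected message.
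- At an override, the attacker corrupts the real speaker. If that client is still uncorrupted in the simulation, its later honest messages come from the sampler.

The real number of corruptions is thus at most the simulated number plus $I(1+1/\beta)$.

### E.3 One iteration

Fix $i$. Let $P$ be the honest law of the list protocol, let $\nu=\nu_i$, and let $\Lambda=\nu/P$. Let $h^\circ$ be the first history with $D\ge1$, or the full transcript if there is none. Let $\mathcal R$ be the event that all lists before $h^\circ$ are regular.

Consider a list drawn at $h$ before $h^\circ$. There $\sigma_i$ is undefined, so (E1) gives $\mathbb E_m\Psi(hm)=e^{\pm2\tau}\Psi(h)$. The pilot had no low message, so (E2) applies. The list is therefore irregular with probability at most $\zeta/(2T)+K\xi=\zeta/T$. Lists have the same conditional law under $P$ and $\nu$, which gives
$$P(\mathcal R^c)\le\zeta,\qquad\nu(\mathcal R^c)\le\zeta.$$

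Before $h^\circ$, and while all lists are regular, a step from $h$ to $hm$ multiplies the likelihood ratio by
$$e^{\pm3\tau}\,\frac{\Psi(hm)}{\Psi(h)}\,e^{D(hm)-D(h)}.$$
For a list and its index, this follows from regularity. For an old override, it follows from $V_i(hm)=V_i(h)$ and (E1). For a new override, it is the definition of $D$. Telescoping gives
$$\Lambda=e^{\pm\eta}\,e^{D(h^\circ)}\,V_i(h^\circ)/v_i\qquad\text{on }\mathcal R.\tag{6}$$
The likelihood ratio changes only in reweighted index rounds, where $D<1$. Telescoping to the last such round shows that on every run
$$\Lambda\le e^{1+\eta}/v_i\le3/\gamma.\tag{7}$$

Let $\phi=\nu(\mathcal R,\ D(h^\circ)\ge1)$. If $D(h^\circ)<1$ and $f=0$, then $V_i(h^\circ)=\gamma$. So (6) gives
$$\nu(f=0)\le\zeta+\phi+3\gamma/v_i.\tag{8}$$
From $h^\circ$ onward, $\sigma_{i+1}$ agrees with $\sigma_i$. Using (6) again,
$$v_{i+1}=\mathbb E_PV_i(h^\circ)\le\zeta+e^\eta v_i\,\mathbb E_\nu\big[e^{-D(h^\circ)}\mathbf 1_{\mathcal R}\big]\le\zeta+e^\eta v_i(1-\phi/2).\tag{9}$$

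### E.4 Proof of part 1

Apply Theorem 3 with $L=\ln(3/\gamma)$, from (7), and $u=a$. We have $L/2+\ln(1/a)\le3\ln(1/a)\le I$. Thus, except with probability $a$, any given candidate corrupts at most
$$I(1+1/\beta)+2\beta n+3\sqrt{In}=I+6\sqrt{In}$$
clients. This is at most $7\sqrt{In}$ when $I\le n$. When $I>n$, the budget exceeds $n$ and holds trivially.

In each iteration there are three cases.

- If $v_i\le a$, then $\sigma_i$ forces $0$ with error $a$.
- If $v_i>a$ and $\phi\le a$, then (8) gives $\nu(f=0)\le3a$. The transport forces $1$ with error $4a$.
- Otherwise, (9) gives $v_{i+1}/v_i\le a/8+e^{-3a/8}\le1-a/5$, using $a\le1/8$.

If the third case occurs $I$ times, then $v_I\le a$, and $\sigma_I$ forces $0$ with error $a$. Some candidate therefore has error at most $4a$.

With $O(a^{-2}\ln(I/a))$ simulations per candidate, all success probabilities are estimated within $a$, except with probability $a$. The selected candidate then has error at most $6a$. Adding the failure probabilities of the tables and the selection gives $8a=\delta$.

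One value of $\sigma_{i+1}$, or of the estimate $\Psi$ in iteration $i$, needs polynomially many sampler calls and values of $\sigma_i$. The recursion has depth $I$, which gives the running time.

### E.5 Proof of part 2

Use one iteration with no overrides or pilots, so that $D\equiv0$. Set $\gamma=a\epsilon$ and $\tau=a/(40T)$, and define regularity only by the condition on $\bar\Psi$. Choose $K$ and $K_1$ as in E.1.

Run rule (S) on the list protocol. A list round has $w=q$ and corrupts nobody. For an uncorrupted speaker, the attacker builds the list around the previewed draft and treats its position as the draft index.

Since $v_0\ge\epsilon$, the argument of E.3 gives
$$\Lambda\le e^\eta/\epsilon,\qquad\nu(f=0)\le\zeta+e^\eta\gamma/\epsilon\le3a.$$
Theorem 3 with $u=a$ bounds the corruptions by
$$3\sqrt{n\big(\eta/2+\tfrac12\ln(1/\epsilon)+\ln(8/\delta)\big)}\le3\sqrt{n\ln(9/(\epsilon\delta))}.$$
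Including the table failure, the total error is at most $5a\le\delta$. There is no recursion, so the running time is polynomial. ∎

## F Proof of Proposition 1

We use the following estimate (Matoušek and Vondrák, 2008, Proposition 7.3.2). If $n$ is even, $X\sim\mathrm{Bin}(n,1/2)$, and $t\in[0,n/8]$ is an integer, then
$$\Pr[X\ge n/2+t]\ge\tfrac1{15}e^{-16t^2/n}.$$

For part 1, draw all honest bits in advance and let $X$ be their sum. The estimate with $t=s$ bounds $\mu(f=1)$. Each corruption changes the sum by at most one. So budget $s+k$ cannot produce $f=1$ when $X\le n/2-k-1$. For $s=0$, budget $k$ cannot produce $f=0$ when $X\ge n/2+k$. The estimate and symmetry bound both probabilities.

For part 2, success within the budget requires that the first $n-k$ clients who speak while uncorrupted all refrain from vetoing. Given the past, each does so with probability $1-1/n$. ∎
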